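# Instance-Optimal Regret for Bandits with Hierarchically Clustered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a given hierarchical clustering of the arms is worth on a given stochastic bandit problem. We measure the clustering by its *overlap* $m$, an ordinal quantity that is defined for every instance and equals one under hierarchical strong dominance. Neither smoothness nor separation between clusters is assumed. On balanced trees of bounded degree, regret is governed by the largest ratio of mean gap to variance among the clusters containing the optimal arm.

We give an algorithm whose regret is within a factor $\tilde O(m^2)$ of that of an oracle knowing all expected rewards up to a symmetry of the tree, after adding the cost of a two-armed bandit. This holds at every horizon if $m=1$, and beyond an explicit horizon otherwise. The factor $m^2$ is optimal. For finding the best arm, a parameter-free algorithm achieves the factor $\tilde O(m)$, which is also optimal. Finally, we settle the minimax regret for disjoint clusters under strong dominance, up to logarithms, and correct a published bound.

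## 1 Introduction

A learner facing $N$ unrelated arms has to try them all. When the arms are organized in a hierarchy, as products are in a catalogue, it can hope to dismiss whole categories after trying a few of their members. The basic question is how much regret this saves on a given problem, and whether one algorithm can always realize the saving.

Carlsson et al. [2021] approached this question through an assumption on order rather than smoothness. Their *hierarchical strong dominance* requires that, on every level, each arm of the optimal cluster beats each arm outside it. They bounded the regret of multi-level Thompson sampling in terms of the width of the optimal cluster and its distance to the others. They noted that the assumption is demanding for deep trees, and that their instance-dependent lower bound does not reflect the quality of the clustering.

In this work we replace the assumption by a scale on which every instance has a place. We count how many clusters on a level contain an arm that beats the worst arm of the optimal cluster. We then compete with a learner designed for the particular instance, which lacks only the order of the children at each node.

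**Our Contributions.** We identify the quantity that governs regret: along the path to the optimal arm, it is the largest ratio of a cluster's mean gap to the variance of its expected rewards. Our main result, Theorem 4, is that one algorithm competes with the instance-specific learner up to a factor $\tilde O(m^2)$, where $m$ is the overlap. Theorem 5 shows that this factor is necessary.

Under strong dominance we also treat arbitrarily large degrees, and obtain the minimax rate for disjoint clusters. That rate shows that the instance-independent bound of Carlsson et al. [2021] cannot hold with an absolute constant for any policy. For pure exploration, we give a guarantee on every instance with no knowledge of $m$.

## 2 Stochastic Multi-armed Bandit with Overlapping Clusters

The $N$ arms are the leaves of a known tree of depth $L\ge1$. The tree is *balanced*: internal nodes of equal depth have the same number of children, between $2$ and $B$. A *cluster* is the set of arms below a node. Disjoint clusters of equal size correspond to $L=2$.

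Arm $a$ gives independent rewards in $[0,1]$ with mean $\mu_a$. Fix an optimal arm $a^*$ and let
$$\Delta_a=\mu_{a^*}-\mu_a,\qquad \Delta_{\min}=\min_{a\ne a^*}\Delta_a,\qquad R_T=\sum_{t=1}^T\Delta_{a_t}.$$
The horizon $T$ is known. We set $\Lambda=\lceil3\log(2NT)\rceil$ and $1/0=\infty$. The notation $\tilde O$ hides powers of $\Lambda$, and $c$ denotes positive absolute constants that may change between occurrences.

Let $C_h^*$ be the cluster of depth $h$ containing $a^*$, and let $f_h=\min_{a\in C_h^*}\mu_a$.

**Definition (Overlap).** The overlap of $\mu$ is the least $m\ge1$ such that, for every $h$, at most $m-1$ clusters of depth $h$ other than $C_h^*$ contain an arm with mean greater than $f_h$.

Hierarchical strong dominance implies $m=1$, and every instance has $m\le N$.

Write $\mathbb E_C$ for the average over a uniformly random arm $a\in C$, and let $G_C=\mathbb E_C[\Delta_a]$. Let $G_h=G_{C_h^*}$, and let $v_h$ be the variance of $\mu_a$ over $C_h^*$. Our bounds are expressed through
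$$V_T(\mu)=\max_{0\le h<L}G_h\min\Big\{T,\frac1{v_h}\Big\},\qquad \xi_T=\min\Big\{\sqrt T,\frac1{\Delta_{\min}}\Big\}.$$
Up to logarithms, $\xi_T$ is the usual regret bound for two arms.

Our benchmark is the *oracle regret*
$$R_T^*(\mu)=\inf_{\text{policy}}\ \max_\pi\ \mathbb E_{\mu\circ\pi}[R_T],$$
where $\pi$ ranges over the automorphisms of the tree and the policy may depend on $\mu$ and $T$. We write $\mu^\downarrow$ for the instance with the same means sorted in decreasing order from left to right. It represents a perfect clustering and has overlap one.

Upper bounds in terms of the means hold for all rewards in $[0,1]$. Statements involving an oracle or a lower bound concern Bernoulli rewards with means in $[1/4,3/4]$.

### 2.1 Beam Elimination

Variation inside a cluster may come from many slightly different arms or from a few very different ones. We therefore sample at all scales.

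A *survey of order $k$* of a family $S$ of clusters of equal depth works as follows. For each $C\in S$ and each $j=1,\dots,k$, draw $4^{k-j}$ arms independently and uniformly from $C$, and play each $\Lambda4^j$ times. Each such batch is a *probe at scale $j$*. Its *interval* is its empirical mean $\pm\,2^{-j}$. The survey spends $k\Lambda4^k$ plays per cluster.

Given a parameter $m$, put $m_h=m$ for $h<L$ and $m_L=1$. A survey *refutes* a cluster of depth $h$ if the cluster contains a probe whose interval lies strictly below the intervals of probes in $m_h$ other clusters of depth $h$.

> **Algorithm 1: Beam Elimination (BE)**
>
> **Require:** the tree, $T$, $m$.
>
> Set $S=\{\text{root}\}$. For $h=1,\dots,L$:
> 1. Replace $S$ by the set of children of its members, and set $k=0$.
> 2. While $|S|>m_h$:
>    - Increase $k$ by one and run a survey of order $k$ of $S$.
>    - Remove every $C\in S$ for which, at some depth $h'\ge h$, the survey refutes all clusters of depth $h'$ contained in $C$.
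>
> Play the remaining arm until time $T$. If $S$ becomes empty, play arbitrarily.

The case $h'>h$ is essential. One outstanding cluster cannot refute its neighbours when $m>1$, but its subclusters can refute all of theirs.

### 2.2 Regret Analysis BE

A survey is *good* if its intervals are correct and its probes miss no sufficiently large level set. Appendix A.1 gives the precise definition and shows that a survey is good with probability at least $1-T^{-2}$. The key fact is that BE can be held up only when all its remaining clusters are nearly constant, at a common value.

**Lemma 1.** *Suppose a good survey of order $k$ at depth $h$ leaves more than $m_h$ clusters in $S$. Then there is a number $\theta$ such that every remaining cluster $C$ satisfies*
$$\mathbb E_C[(\mu_a-\theta)^2]\le\varepsilon_k^2:=192\,mB\Lambda^2\,4^{-k}.$$

The optimal cluster is among those remaining. Its variance therefore limits the time spent on a level, and its mean gap limits the cost per round.

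**Theorem 2.** *If $\mu$ has overlap at most $m$, then BE satisfies*
$$\mathbb E[R_T]\le c\,(mB)^2L\Lambda^4\,\big(V_T(\mu)+\xi_T\big).$$

Since $L\le\Lambda$, the number of arms enters the prefactor only through $B$ and logarithms.

### 2.3 Lower Bounds for Hierarchical Clustering

Even the oracle learns almost nothing about the arrangement of $C_h^*$ until it has played there about $1/v_h$ times. Until then, it does little better inside that cluster than by choosing at random.

**Theorem 3.** *Let $\mu$ have overlap $m$.*

*(a) If $m=1$ or $T\Delta_{\min}\ge V_T(\mu)$, then $V_T(\mu)\le c\,(R_T^*(\mu)+\xi_T)$.*

*(b) For every $T$, $V_T(\mu)\le c\,mB\,(R_T^*(\mu^\downarrow)+\xi_T)$.*

The horizon condition in (a) says that searching for the best arm is cheaper than settling for the second best. If $a^*$ is unique, it holds for all $T\ge\max_{h<L}G_h/(v_h\Delta_{\min})$. Combining Theorems 2 and 3 gives our main result.

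**Theorem 4 (Instance optimality).** *Run BE with parameter $m$ on any instance $\mu$ of overlap at most $m$. If $\mu$ has overlap one or $T\Delta_{\min}\ge V_T(\mu)$, then*
$$\mathbb E[R_T]\le\tilde O\big((mB)^2\big)\,\big(R_T^*(\mu)+\xi_T\big).$$
*At every horizon, and with no further condition,*
$$\mathbb E[R_T]\le\tilde O\big((mB)^3\big)\,\big(R_T^*(\mu^\downarrow)+\xi_T\big).$$

For bounded $m$ and $B$, the second inequality says that an imperfect hierarchy with unknown rewards is nearly as useful as a perfect hierarchy with rewards known up to symmetry. The dependence on $m$ in the first inequality is optimal.

**Theorem 5.** *Let $m\ge8$ be a power of two. Consider the binary tree with $N=m^3$ arms, and let $T=N^2$. For every policy there is an instance $\mu$, of overlap at most $m$ and with $T\Delta_{\min}\ge V_T(\mu)$, on which*
$$\mathbb E[R_T]\ge\frac{c\,m^2}{\log m}\,\big(R_T^*(\mu)+\xi_T\big).$$

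### 2.4 Regret Analysis under Strong Dominance

When $m=1$, the factor $B^2$ can be removed. Call $C$ a *side cluster* if it is a sibling of some $C_h^*$. The side clusters partition the arms other than $a^*$. Define the root-mean-square distance $\sigma_C$ by
$$\sigma_C^2=\frac1{|C|^2}\sum_{a\in C_h^*}\sum_{b\in C}(\mu_a-\mu_b)^2.$$
Let $\tilde G_C$ be the median gap of $C$, that is, the largest $x$ such that at least half its arms have $\Delta_a\ge x$.

**Theorem 6.** *If $\mu$ has overlap one, then BE with $m=1$ satisfies*
$$\mathbb E[R_T]\le1+c\Lambda^4\sum_C\frac{G_C}{\sigma_C^2},$$
*whereas*
$$R_T^*(\mu)\ge c\min\Big\{T\Delta_{\min},\ \sum_C\tilde G_C\min\{T,\sigma_C^{-2}\}\Big\}.$$
*Both sums run over the side clusters with $G_C>0$.*

For a unique optimal arm and long horizons, the bounds differ only by logarithms and by the use of the mean rather than the median. For $L=1$, both sums then become the familiar $\sum_a1/\Delta_a$.

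**Clustering Quality and Regret.** Consider $K+1$ disjoint clusters of $A$ arms each. Following Carlsson et al. [2021], let $w^*=\mu_{a^*}-f_1$ be the width of the optimal cluster. Let $d_C=f_1-\max_{b\in C}\mu_b$ be its distance to a sub-optimal cluster $C$.

**Theorem 7.** *Let $\gamma\ge1$, $D=A+K\min\{\gamma^2,A\}$ and $T\ge D$. Consider the instances with $d_C>0$ and $w^*\le\gamma d_C$ for every sub-optimal cluster. Their minimax regret is at least $c\sqrt{DT}$, and BE with $m=1$ has regret at most $c\Lambda^2\sqrt{DT}$ on each of them.*

Theorem 4 of Carlsson et al. [2021] states the upper bound $O(\sqrt{(A+K(1+\gamma))T\log T})$, where $\gamma$ is the average of $w^*/d_C$. Our hard instance has $w^*/d_C=\gamma$ for all $C$. With $A=K=\gamma^2$ and $T=D$, our lower bound exceeds that expression by a factor of order $\sqrt{\gamma/\log\gamma}$. Their proof charges at most $\Delta$ per round to clusters with $d_C<\Delta$, although the arms of such a cluster have gaps of at least $d_C+w^*$.

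## 3 Pure Exploration with Unknown Overlap

Suppose now that the learner is judged only by the arm $\hat a$ it recommends after $T$ plays. Then $m$ need not be known. The *score* of a surveyed cluster is the largest lower endpoint among its probes.

> **Algorithm 2: Multi-Beam Search (MBS)**
>
> **Require:** the tree, $T$.
>
> For $M=1,2,4,\dots,2^{\lceil\log_2N\rceil}$:
> 1. Let $k$ be the largest integer with $MB\Lambda^44^k\le T$. Skip this $M$ if $k<1$.
> 2. Set $S=\{\text{root}\}$. For $h=1,\dots,L$, replace $S$ by its children, run a survey of order $k$, and keep the (at most) $M$ clusters of highest score.
>
> Recommend the arm of the probe with the largest lower endpoint, or any arm if there was no probe.

Let $r_n^*(\mu)$ be the least expected gap of the recommendation that a policy with $n$ plays can guarantee on all $\mu\circ\pi$. Let $n^*(\mu)$ be the least number of plays with which a policy can find the optimal arm with probability $3/4$ on all $\mu\circ\pi$. As before, these policies may depend on $\mu$.

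**Theorem 8.** *Let $\mu$ be any instance, let $m$ be its overlap, and put $\varepsilon^2=512\,mB\Lambda^6/T$. With probability at least $1-1/T$, MBS satisfies*
$$\Delta_{\hat a}\le\varepsilon+\max\{G_h:\ 0\le h\le L,\ v_h\le\varepsilon^2\}.$$
*On this event:*

*(a) $\hat a=a^*$ whenever $T\ge c\,mB\Lambda^6\,(n^*(\mu)+\Delta_{\min}^{-2})$.*

*(b) $\Delta_{\hat a}\le4r_n^*(\mu^\downarrow)+n^{-1/2}$ whenever $T\ge c\,(mB)^2\Lambda^6n$.*

*The factor $m$ in (a) is optimal up to logarithms. For each power of two $m\ge2$, there is a family of instances on the binary tree with $2m^4$ arms, of overlap at most $m$ and with $n^*+\Delta_{\min}^{-2}\le c\,m^3\log m$, such that no policy with $m^4$ plays succeeds with probability $3/4$ on all of them.*

## 4 Examples

**Sorted Trees.** Let the means be evenly spaced in $[1/4,3/4]$ and sorted into a binary tree, a regular version of an experiment of Carlsson et al. [2021]. Sibling clusters are at distance of order $1/N$, so the coefficient of $\log T$ in their hierarchical bound is of order $N^2$. However, $G_h^2\le3v_h$ on every level. Hence $V_T\le\sqrt{3T}$, and BE has regret $\tilde O(\sqrt T)$.

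**Plateaus.** In a binary tree, let one cluster holding a fraction $p$ of the arms lie a height $\Delta$ above an otherwise constant reward. The distances on the levels above that cluster are zero, so strong dominance fails. The overlap is still one, and $V_T$ is of order $\min\{T\Delta,1/(p\Delta)\}$. BE needs neither $p$ nor $\Delta$.

**Violation of Dominance and Smoothness.** Suppose all arms of $C_h^*$ have gap at most $\nu\rho^h$, and at most $m$ clusters of depth $h$ contain an arm with such a gap. This is the condition of near-optimality dimension zero [Grill et al., 2015], and it gives overlap at most $m$.

Applying a nondecreasing function to the means cannot increase the overlap. Our results therefore cover every monotone transformation of such an instance, including those with jumps and flat regions. For example, on a dyadic grid in $[0,1]^d$, any nonincreasing function of $\|x-x^*\|_\infty$, with $x^*$ a grid point, has overlap at most $3^d$.

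## 5 Related Work

Two-level policies for clustered arms go back to Pandey et al. [2007]. Apart from Carlsson et al. [2021], the closest work is that of Jedor et al. [2019], who eliminate disjoint clusters under strong dominance. Their finite-time bounds already contain a Euclidean quantity comparable to $G_C/\sigma_C^2$. It is multiplied by the cluster size, and their algorithm plays every arm. Theorem 6 replaces that factor by logarithms and adds a finite-time lower bound. They also observed that strong dominance alone leaves the minimax regret at order $\sqrt{NT}$, which is the large-$\gamma$ end of Theorem 7. Carlsson et al. [2026] study a different ordinal model, with a known list of candidate orders.

Bandits with known smoothness are treated by Bubeck et al. [2011] and, with instance-dependent bounds, by Potfer and Perchet [2026]. Locatelli and Carpentier [2018] show that cumulative regret cannot in general adapt to unknown smoothness. Slivkins [2011] and Bull [2015] estimate cluster widths by random sampling. They take as input a *quality* parameter, which guarantees that large subclusters reveal the width. In the plateau example it is at most of order $p$.

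For simple regret, Grill et al. [2015] and Bartlett et al. [2019] adapt to unknown smoothness, with rates given by the near-optimality dimension. They raise the question of characterizing the difficulty of optimization on a given partition. For bounded overlap, Theorem 8 answers it instance by instance. Searching depth by depth, with several trade-offs between width and precision, follows Bartlett et al. To our knowledge, no earlier guarantee for hierarchical bandits competes with a learner that knows the instance up to symmetry.

Our surveys use the known device of spending equal effort at every scale [Luby et al., 1993; Jamieson et al., 2016]. Our lower bounds combine comparison with a constant instance [Auer et al., 2002] and averaging over relabelings [Simchowitz et al., 2017; Garivier et al., 2019].

## 6 Conclusions

For bounded overlap and degree, the value of a hierarchy is determined, up to logarithms and the cost of a two-armed bandit, by the means and variances of the clusters on the optimal path. Not knowing the instance costs a factor $m^2$ in cumulative regret and a factor $m$ in finding the best arm.

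We have not optimized the logarithms, the dependence on $B$ when $m>1$, or the powers of $m$ in the comparisons with $\mu^\downarrow$. BE needs an upper bound on the overlap, and our results concern balanced trees. It remains open whether a version of hierarchical Thompson sampling has the same guarantees.

## A Proofs

We repeatedly use that $G_h\ge\Delta_{\min}/2$ for $h<L$, since $C_h^*$ has at least two arms.

### A.1 Good Surveys

If the horizon interrupts a survey, we imagine it completed. This can only increase the regret. Every survey that is started has $4^k\le4T$, and hence $k\le\min\{\Lambda,T\}$. For BE, this is because either $k=1$ or the survey of order $k-1$ was completed.

A *test set* of a surveyed cluster $C$ is a set $\{a\in I:\mu_a>x\}$ or $\{a\in I:\mu_a<x\}$, where $I$ is a run of consecutive leaves of $C$ and $x\in\mathbb R$. In particular, subclusters are test sets. A survey of order $k$ is *good* if:

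1. every interval contains the mean of the probed arm;
2. for every $j\le k$, every test set $X$ of $C$ with $|X|/|C|\ge\Lambda4^{j-k}$ receives a probe at scale $j$.

There are at most $2NT$ probes. By Hoeffding's inequality, each violates the first condition with probability at most $2e^{-2\Lambda}$. There are at most $2N^3$ nonempty test sets, and each violates the second condition at a given scale with probability at most $e^{-\Lambda}$. Given the past, a survey therefore fails to be good with probability at most
$$(4NT+2N^3T)e^{-\Lambda}\le T^{-2}.$$
At most $T$ surveys are started, so all are good with probability at least $1-1/T$.

Suppose $0\le Y\le2$, $\beta\ge1$, and $\Pr(Y>4\cdot2^{-j})\le\beta4^{j-k}$ for $j=1,\dots,k$. Splitting the range of $Y$ dyadically gives
$$\mathbb E[Y^2]\le16\cdot4^{-k}+\sum_{j=2}^k64\cdot4^{-j}\,\beta4^{j-k}\le64\Lambda\beta\,4^{-k}.\tag{1}$$

Consider a good survey and $\theta\in[-1/2,1]$, a range that contains all scores. A scale-$j$ probe of an arm with $\mu_a>\theta+4\cdot2^{-j}$ has lower endpoint above $\theta+2\cdot2^{-j}$. So if no lower endpoint in $C$ exceeds $\theta$, such arms form a fraction less than $\Lambda4^{j-k}$ of $C$. By (1), and by the symmetric argument,
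$$\text{all lower endpoints in }C\text{ are}\le\theta\ \Longrightarrow\ \mathbb E_C[(\mu_a-\theta)_+^2]\le64\Lambda^24^{-k},\tag{2}$$
$$\text{all upper endpoints in }C\text{ are}\ge\theta\ \Longrightarrow\ \mathbb E_C[(\theta-\mu_a)_+^2]\le64\Lambda^24^{-k}.\tag{3}$$

### A.2 Lemma 1

Let $\theta$ be the $(m_h+1)$-th largest score among the surveyed clusters. A cluster with an upper endpoint below $\theta$ is refuted, because at least $m_h$ other clusters have score at least $\theta$. So (3) applies to every remaining cluster.

At most $m_h$ scores exceed $\theta$, so some remaining cluster $F$ has score at most $\theta$. Every scale-$j$ probe in $F$ then has upper endpoint at most $\theta+2\cdot2^{-j}$.

Fix a remaining cluster $C$ and a scale $j$, and let $X=\{a\in C:\mu_a>\theta+4\cdot2^{-j}\}$. We claim that
$$|X|/|C|<2mB\Lambda\,4^{j-k}.\tag{4}$$
Suppose not. Then $X$ receives a scale-$j$ probe. Every such probe has lower endpoint above $\theta+2\cdot2^{-j}$. Hence $C\ne F$, and these probes lie strictly above all scale-$j$ probes in $F$.

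Let $h'$ be the first depth whose clusters have at most $|X|/(2m)$ arms. If there is no such depth, let $h'=L$. In both cases $h'\ge h$, and clusters of depth $h'$ have more than $|X|/(2mB)$ arms. Since $|F|=|C|$, every depth-$h'$ subcluster of $F$ receives a scale-$j$ probe.

Next, $X$ receives scale-$j$ probes in at least $m_{h'}$ distinct clusters of depth $h'$. For $h'=L$ we have already shown this. For $h'<L$, scan the depth-$h'$ subclusters of $C$ from left to right, closing a group as soon as it contains at least $|X|/(2m)$ arms of $X$. Each closed group contains fewer than $|X|/m$ arms of $X$, so at least $m$ groups are closed. The part of $X$ in a closed group is a test set large enough to receive a scale-$j$ probe.

Thus every depth-$h'$ subcluster of $F$ is refuted, and $F$ is removed. This contradiction proves (4).

By (1) and (4), $\mathbb E_C[(\mu_a-\theta)_+^2]\le128\,mB\Lambda^24^{-k}$. Adding (3) completes the proof. ∎

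### A.3 Theorem 2

A good survey refutes no optimal cluster $C_{h'}^*$. Otherwise $m_{h'}$ other clusters of depth $h'$ would contain an arm with mean above $f_{h'}$. This contradicts the overlap bound if $h'<L$, and the optimality of $a^*$ if $h'=L$. So, while all surveys are good, $S$ contains the optimal cluster, and any plays after the last survey are of $a^*$.

Given the past, a survey of order $k$ has expected regret $k\Lambda4^k\sum_{C\in S}G_C$. Call this its *cost*. The event that some survey is not good contributes at most $1$ to the expected regret. It therefore suffices to bound the total cost of the surveys all of whose predecessors are good.

Fix a depth $h$. Always $|S|\le mB$, so the survey of order one costs at most $4\Lambda mB$. For $k\ge1$, let $P_k$ be the number of plays in the survey of order $k+1$, when it takes place. With $Q=768(mB)^2\Lambda^4$,
$$P_k\le mB\Lambda^24^{k+1}=Q/\varepsilon_k^2,\qquad\sum_kP_k\le9T.\tag{5}$$
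The second bound holds even when summed over all depths. Completed surveys use at most $T$ plays, and an interrupted survey of order at least two is at most eight times as long as its predecessor.

Apply Lemma 1 to the survey of order $k$. The average reward of each remaining cluster is within $\varepsilon_k$ of $\theta$, and $C_h^*$ remains. Therefore
$$v_h\le\varepsilon_k^2,\qquad G_C\le G_h+2\varepsilon_k\quad\text{for all remaining }C.$$
So the survey of order $k+1$ costs at most $P_k(G_h+2\varepsilon_k)$.

Since $\varepsilon_k$ halves at each step, (5) gives for $h<L$
$$G_h\sum_kP_k\le G_h\min\Big\{9T,\frac{4Q}{3v_h}\Big\}\le2QV_T.\tag{6}$$
For $h=L$ the left side is zero.

We bound $\sum_k\varepsilon_kP_k$ in two ways. Splitting at $\varepsilon_k=T^{-1/2}$ and using (5) gives the bound $(2Q+9)\sqrt T$. Alternatively, the terms with $\varepsilon_k\ge\Delta_{\min}/2$ sum to at most $4Q/\Delta_{\min}$. If $h=L$ there are no other terms, because a remaining arm other than $a^*$ has gap at most $2\varepsilon_k$. If $h<L$, the other terms have $\varepsilon_k\le G_h$ and are bounded by (6).

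Each depth therefore costs at most $cQ(V_T+\xi_T)$. Summing over the $L$ depths proves the theorem. ∎

### A.4 Change of Measure

**Lemma 9.** *Let $\Gamma$ be a group of permutations of the arms that is transitive on a set $U$ and fixes every other arm. Let $\pi$ be uniform on $\Gamma$, and fix a policy. Let $P$ be the joint law of $\pi$ and the history on the instance $\mu\circ\pi$. Let $P_0$ be the joint law when all means in $U$ are instead equal to $\theta$. Put $s^2=\mathbb E_U[(\mu_a-\theta)^2]$.*

*If an event $E$ depends only on $\pi$ and on the history before an $(n+1)$-th reward from $U$ is revealed, then*
$$|P(E)-P_0(E)|\le2s\sqrt n.$$

*Proof.* For $y\in[1/4,3/4]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\theta,y)\le\frac{(\theta-y)^2}{y(1-y)}\le\frac{16}3(\theta-y)^2.$$
Under $P_0$ the history is independent of $\pi$. So, given the history, $\pi(a_t)$ is uniform on $U$ whenever $a_t\in U$. By the chain rule, the stopped laws satisfy $\mathrm{KL}(P_0,P)\le\frac{16}3ns^2$. Pinsker's inequality gives the claim. ∎

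To bound an oracle from below, we replace the maximum over automorphisms by the uniform average. For any subgroup $\Gamma$, a uniform automorphism can be written as $\pi\circ g$, with $\pi$ uniform on $\Gamma$ and $g$ an independent uniform automorphism. Regarding $g$ as internal randomness of the policy puts us in the setting of Lemma 9. Unless stated otherwise, $\Gamma$ consists of the automorphisms that fix every arm outside $U$.

We also use Chebyshev's inequality in the following form:
$$G_h>4\sqrt{v_h}\ \Longrightarrow\ \text{at most a quarter of the arms of }C_h^*\text{ have }\Delta_a<G_h/2.\tag{7}$$

### A.5 Theorem 3

**(a)** Let $h$ attain the maximum in $V_T$. If $G_h\le4\sqrt{v_h}$, then
$$V_T\le\min\{G_hT,16/G_h\}\le32\,\xi_T.$$

Otherwise take $U=C_h^*$, let $\theta$ be its average reward, and put
$$n=\min\{\lceil1/(64v_h)\rceil,\lceil T/2\rceil\}.$$
Let $E$ be the event that $U$ is played at least $n$ times and more than half of the first $n$ such plays have gap below $G_h/2$. Gaps are always those of $\mu\circ\pi$.

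By (7) and Markov's inequality, $P_0(E)\le1/2$. The event is decided before an $n$-th reward from $U$ is revealed. Lemma 9 therefore gives
$$P(E)\le\tfrac12+2\sqrt{v_h(n-1)}\le\tfrac34.$$

Outside $E$, one of two things happens.

- At least $n/2$ plays have gap at least $G_h/2$. The regret is then at least $nG_h/4\ge V_T/256$.
- At least $T/2$ plays are outside $U$. Each has gap at least $\Delta_{\min}$, and at least $G_h$ if $m=1$. Under either hypothesis, the regret is at least $V_T/2$.

Hence $R_T^*(\mu)\ge V_T/1024$.

**(b)** Let $G_h'$ and $v_h'$ be the corresponding quantities for $\mu^\downarrow$. We first show that
$$v_h'+(G_h-G_h')^2\le mB\,v_h.\tag{8}$$
Let $U=C_h^*$ have average reward $\theta$, and let $U'$ consist of the $|U|$ best arms. The left side of (8) equals $\mathbb E_{U'}[(\mu_a-\theta)^2]$. By the choice of $U'$,
$$\mathbb E_{U'}[(\theta-\mu_a)_+^2]\le\mathbb E_U[(\theta-\mu_a)_+^2].$$

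For $\theta\le x<\mu_{a^*}$, let $i$ be the largest depth with $f_i\le x$, so that $h\le i<L$. The arms with mean above $x$ lie in at most $m$ clusters of depth $i$. Their number is thus at most $mB|C_{i+1}^*|$. All arms of $C_{i+1}^*$ belong to $U$ and have mean above $x$. Consequently
$$|\{a:\mu_a>x\}|\le mB\,|\{a\in U:\mu_a>x\}|.$$
Integrating against $2(x-\theta)\,dx$ gives $\mathbb E_{U'}[(\mu_a-\theta)_+^2]\le mB\,\mathbb E_U[(\mu_a-\theta)_+^2]$. This proves (8).

Now let $h$ attain the maximum in $V_T(\mu)$. If $G_h\le2G_h'$, then (8) gives $V_T(\mu)\le2mB\,V_T(\mu^\downarrow)$, and we apply (a) to $\mu^\downarrow$. Otherwise (8) gives $G_h^2\le4mBv_h$, so
$$V_T(\mu)\le\min\{G_hT,4mB/G_h\}\le8mB\,\xi_T.\qquad∎$$

### A.6 Theorem 5

Write $m=2^r$, so that $L=3r$. In the right half of the tree, choose a cluster $U$ of depth $r$ and a cluster $W\subset U$ of depth $2r$. Define $\mu$ as follows.

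| Arms | Mean |
|---|---|
| left half | $1/2$ |
| right half outside $U$ | $1/4$ |
| $U\setminus W$ | $1/2$ |
| all but one arm of $W$ | $5/8$ |
| the remaining arm of $W$ | $11/16$ |

For an arm $b$ in the left half, let $\mu^b$ be obtained by raising its mean to $3/4$.

All these instances have overlap at most $m$. At depths up to $r$ there are at most $m$ clusters. At depths $r<h<L$ we have $f_h\ge1/2$, so every arm outside $C_h^*$ with mean above $f_h$ lies in $W$. At those depths $W$ meets at most $m/2$ clusters.

All the instances also have $\Delta_{\min}=1/16$, so $\xi_T\le16$. The contribution of $a^*$ to the variance gives $v_h\ge G_h^2/N$. Hence $V_T\le32N\le T\Delta_{\min}$.

The mean of any one arm can be determined exactly with $O(\log m)$ plays and error probability at most $T^{-2}$. Testing all arms gives $R_T^*(\mu^b)\le cN\log m$.

On $\mu$, the oracle tests one arm in each of the $m$ clusters of depth $r$. This identifies the half containing the value $1/4$, and identifies $U$ within it. Another $m$ tests locate $W$, and $m$ more locate the optimal arm. Hence $R_T^*(\mu)\le cm\log m$.

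Now fix a policy. If on $\mu$ it makes at least $N/2$ plays in the left half in expectation, its regret is at least $3N/32$. The claim then holds for $\mu$.

Otherwise, some left arm $b$ is played at most once in expectation. The divergence between the laws of the history under $\mu$ and $\mu^b$ is then at most $\mathrm{kl}(1/2,3/4)\le1/3$. By the inequalities of Markov and Pinsker, the probability under $\mu^b$ of playing $b$ at least $T/2$ times is at most $2/T+\sqrt{1/6}\le1/2$. The regret on $\mu^b$ is therefore at least $T/64=N^2/64$, and the claim holds for $\mu^b$. ∎

### A.7 Theorem 6

**Upper bound.** As in A.3, we bound the cost of the surveys whose predecessors are good. At depth $h$, the set $S$ consists of $C_h^*$ and some of its siblings.

Suppose a side cluster $C$ survives a good survey of order $k$, and let $\theta$ be the score of $C_h^*$. Then (2) applies to $C_h^*$ and (3) applies to $C$. For $a\in C_h^*$ and $b\in C$,
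$$0\le\mu_a-\mu_b\le(\mu_a-\theta)_++(\theta-\mu_b)_+.$$
Hence $\sigma_C^2\le256\Lambda^24^{-k}$. So $C$ takes part only in surveys with $4^k\le1024\Lambda^2/\sigma_C^2$, and
$$\text{the surveys at depth }h\text{ spend at most }c\Lambda^4/\sigma_C^2\text{ plays on }C.\tag{9}$$
Every survey includes a side cluster, whose mean gap is at least $G_h$. The plays spent on $C_h^*$ therefore at most double the cost. Multiplying (9) by $2G_C$ and summing gives the bound.

**Lower bound.** Average over a uniform automorphism. If the optimal arm is played at least $T/2$ times with probability less than $1/2$, the regret is at least $T\Delta_{\min}/4$. Assume the contrary.

Fix a side cluster $C$ with sibling $C_h^*$. Take $U=C\cup C_h^*$ and $\theta=f_h$. The group $\Gamma$ is transitive on $U$ because the tree is balanced. Since $\theta$ separates the means of the two clusters, $s^2\le\sigma_C^2/2$. Put
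$$n=\min\{\lceil(56\sigma_C)^{-2}\rceil,\lceil T/2\rceil\}.$$

Let $E_1$ be the event that one of the two clusters is chosen $n$ times. Then $P(E_1)\ge1/2$. Let $E_2\subset E_1$ be the event that the first to be chosen $n$ times is mapped to $C$ by $\pi$, and that at least a quarter of those $n$ plays have gap at least $\tilde G_C$. Both events are decided after at most $2n-2$ rewards from $U$. By Lemma 9, their probabilities under $P$ and $P_0$ differ by at most $1/28$.

Under $P_0$, given a history in $E_1$, the first cluster is mapped to $C$ with probability $1/2$. Given this as well, the expected fraction of its plays with gap at least $\tilde G_C$ is at least $1/2$. That fraction is therefore at least $1/4$ with probability at least $1/3$. Thus
$$P(E_2)\ge\frac16\Big(\frac12-\frac1{28}\Big)-\frac1{28}=\frac1{24}.$$
The expected regret incurred on the arms mapped to $C$ is at least $n\tilde G_C/96$. The side clusters are disjoint, so these bounds add. ∎

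### A.8 Theorem 7

**Upper bound.** The instances have overlap one. For a sub-optimal cluster $C$ of depth one, let $x=f_1-\mathbb E_C[\mu_a]$. Then $d_C\le x\le\sigma_C$, so
$$G_C=w^*+x\le2\gamma\sigma_C.$$
The terms with $a=a^*$ in the definition of $\sigma_C$ also give $\sigma_C^2\ge G_C^2/A$. Side clusters of depth two are single arms, with $G_C=\sigma_C$. Hence $\sum_CG_C^2/\sigma_C^2\le4D$, where terms with $G_C=0$ are omitted.

The surveys of order one cost at most $4\Lambda(K+1+A)\le8\Lambda\sqrt{DT}$. Let $P_C$ be the number of plays allotted to the side cluster $C$ by the other surveys. By (5), (9) and the Cauchy–Schwarz inequality, those surveys cost at most
$$2\sum_CG_CP_C\le2\Big(\sum_CG_C^2P_C\Big)^{1/2}(9T)^{1/2}\le c\Lambda^2\sqrt{DT}.$$

**Lower bound.** Let $\Delta=\frac14\sqrt{D/T}$ and $d=\Delta/(1+\gamma)$. Give $a^*$ mean $1/2+\Delta$, the rest of its cluster mean $1/2+d$, and all other arms mean $1/2$. This instance and its relabelings belong to the class, and $\Delta_{\min}=\gamma d\ge\Delta/2$.

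Put $q=\min\{\gamma^2,A\}$. The $K$ side clusters of depth one have $\sigma_C^2\le d^2+\Delta^2/A\le2\Delta^2/q$, so $\min\{T,\sigma_C^{-2}\}\ge Tq/D$. The $A-1$ side clusters of depth two have $\sigma_C\le\Delta$, so $\min\{T,\sigma_C^{-2}\}\ge T/D$.

The sum in the lower bound of Theorem 6 is therefore at least
$$\frac\Delta2\cdot\frac TD\,(Kq+A-1)\ge\frac{\Delta T}4.$$
Also $T\Delta_{\min}\ge\Delta T/2$. Hence $R_T^*\ge c\sqrt{DT}$. ∎

### A.9 Theorem 8

There are at most $\Lambda$ values of $M$. Each uses at most $L\cdot MB\cdot k\Lambda4^k\le T/\Lambda$ plays, so MBS respects its budget.

Assume all surveys are good, and consider the run with $m\le M<2m$. Its value of $k$ satisfies $64\Lambda^24^{-k}\le\varepsilon^2$. If the run is skipped, then $\varepsilon>1$ and the displayed bound is trivial.

Otherwise, let $h$ be the last depth at which this run surveys $C_h^*$, and let $\theta$ be the score of $C_h^*$. By (2),
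$$\mathbb E_{C_h^*}[(\mu_a-\theta)_+^2]\le\varepsilon^2.$$
The average reward of $C_h^*$ is therefore at most $\theta+\varepsilon$. The recommended arm has mean at least $\theta$, so $\Delta_{\hat a}\le G_h+\varepsilon$.

It remains to check that $v_h\le\varepsilon^2$. This is clear if $h=L$. If $h<L$, then $C_h^*$ was dropped, so at least $m$ other clusters have score at least $\theta$. Each contains an arm with mean at least $\theta$, and the overlap bound forces $\theta\le f_h$. Hence
$$v_h\le\mathbb E_{C_h^*}[(\mu_a-\theta)^2]=\mathbb E_{C_h^*}[(\mu_a-\theta)_+^2]\le\varepsilon^2.$$

**(a)** For $h<L$, apply Lemma 9 with $U=C_h^*$ and $\theta$ its average reward. Under $P_0$, a recommendation is correct with probability at most $1/2$. Success with probability $3/4$ thus requires $n^*(\mu)\ge1/(64v_h)$.

For a large enough constant $c$, the hypothesis gives $\varepsilon<\Delta_{\min}$ and $\varepsilon^2<v_h$ for all $h<L$. Since $G_L=0$, we obtain $\Delta_{\hat a}\le\varepsilon<\Delta_{\min}$.

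**(b)** With $c=2^{15}$, the hypothesis gives $mB\varepsilon^2\le1/(64n)$. Let $h$ satisfy $v_h\le\varepsilon^2$. By (8),
$$v_h'\le\frac1{64n},\qquad G_h\le G_h'+\frac1{8\sqrt n}.$$
If $G_h'\le4\sqrt{v_h'}$, then $G_h'\le1/(2\sqrt n)$.

Otherwise, apply (7) and Lemma 9 to the optimal depth-$h$ cluster of $\mu^\downarrow$. All arms outside it have gap at least $G_h'$. After $n$ plays, a recommendation has gap below $G_h'/2$ with probability at most $1/4+2\sqrt{nv_h'}\le1/2$. Hence $G_h'\le4r_n^*(\mu^\downarrow)$.

In both cases, $\varepsilon+G_h\le4r_n^*(\mu^\downarrow)+n^{-1/2}$.

**Optimality of the factor $m$.** Write $m=2^r$, and number the clusters of depth $r$ by $i=1,\dots,m$. Each of their children has $m^3$ arms. Give the arms in the right child of cluster $i$ mean $1/4+i/(8m)$. Let $U$ be the union of the left children. Give one arm of $U$ mean $3/4$ and the others mean $1/2$. The family consists of the $m^4$ choices of that arm.

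The overlap is at most $m$. There are at most $m$ clusters at each depth up to $r$, and at greater depths no arm outside $C_h^*$ exceeds $f_h\ge1/2$. Also $\Delta_{\min}=1/4$.

The oracle knows the mean of the sibling of $C_{r+1}^*$. It locates that sibling by playing one arm from each cluster of depth $r+1$ a total of $O(m^2\log m)$ times each. It then tests the $m^3$ arms of $C_{r+1}^*$. Hence $n^*\le cm^3\log m$.

For a single policy on the whole family, apply Lemma 9 with all permutations of $U$ and $\theta=1/2$. Here $s^2=1/(16m^4)$. With $m^4$ plays, the average probability of success is at most $m^{-4}+1/2<3/4$. ∎
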